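\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}

\title{\bf Minimal input dimension of smooth generators for graphical models and its square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many error bounds for generative adversarial networks (GANs) assume that the target is the image of $d$-dimensional uniform noise under a $\beta$-H\"older generator. Tan, Zhou and Lin (2024) call the least such $d$ the minimal input dimension, and they ask for a theory relating it to the intrinsic dimension $k$. We determine it for smoothly embedded graphical models whose density on $[0,1]^k$ is a product of positive H\"older factors. Suppose that $\beta-1$ exceeds the least H\"older exponent of a factor. Then $k+1+\lfloor(\beta-1)r\rfloor$ inputs suffice, where $r$ is the largest number of coordinates covered by factors whose exponents sum to at most $\beta-1$. Apart from fewer than $k$ values of $\beta$, this number is also necessary for Baire-generic factors.

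The formula has three consequences for $\alpha$-H\"older factors that involve at most $q$ coordinates each. First, for fixed $\beta$, the excess over the intrinsic dimension is bounded independently of $k$. Second, the minimal input dimension is not additive: one sample from a positive density on an interval can require three inputs, while $N$ independent samples require only $N+2$. Third, for large $k$, a generator with $2k$ inputs can have smoothness $\sqrt{\alpha k/q}$. The ratio $d/\beta$, which governs the generator term of the GAN bound, then equals $2\sqrt{qk/\alpha}$. For generic product and Markov chain models this ratio is optimal among exact generators up to an additive constant, and reaching it forces $d=(2+o(1))k$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A generative adversarial network \citep{goodfellow} learns a distribution $\mu$ on $\R^D$ by passing noise through a generator $g$. With the uniform source $\nu^d$ on $[0,1]^d$, a generator class $\mathcal G$ and a discriminator class $\mathcal F$, its population problem is
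\[
\min_{g\in\mathcal G}\ \max_{f\in\mathcal F}\ \bigl\{\mathbb E_{x\sim\mu}f(x)-\mathbb E_{z\sim\nu^d}f(g(z))\bigr\}.
\]
A standard assumption in the statistical analysis of this problem is that $\mu=g_{\#}\nu^d$ for some $\beta$-H\"older map $g$ \citep{schreuder,chae,stephanovitch}. \citet{tan} turn the assumption into an invariant of $\mu$. Their \emph{minimal input dimension} (MID) $d_0$ is the least $d$ for which such a map exists. For $n$ observations, the generator contributes to their error bound an approximation term that vanishes when $d\ge d_0$, together with a term of order
\begin{equation}\label{eq:rate}
n^{-\beta/(2\beta+d)}=n^{-1/(2+d/\beta)}
\end{equation}
up to logarithms. They conclude that $d_0$ is the optimal input dimension. The dimensions selected in their experiments are close to the intrinsic dimension, which we denote by $k$, and they leave a theoretical explanation open.

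Regarding approximate generation, the input dimension is known to be flexible. Large networks can approximate high-dimensional targets from a single input \citep{bailey,huang,wang}, and \citet{dahal} use $k+1$ inputs for densities on a $k$-dimensional manifold. These results do not supply an exact generator of prescribed smoothness, so they do not determine $d_0$.

Regarding exact generation, the usual tool is a transport map between domains of equal dimension. On a smooth domain and for noninteger $\alpha$, a positive $\alpha$-H\"older density is the image of the uniform law under a $C^{1+\alpha}$ diffeomorphism \citep{dacorogna}. \citet{chen} base their GAN analysis on transport regularity of this kind. It gives $d/\beta=k/(1+\alpha)$ in \eqref{eq:rate} and says nothing about $\beta>1+\alpha$. Conditional independence makes transport maps sparse \citep{spantini} and density estimation easier \citep{vandermeulen}, but these works do not consider its effect on the attainable smoothness of a generator.

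Three questions therefore remain. How far is $d_0$ from $k$ once $\beta>1+\alpha$? Does each new independent coordinate cost as many inputs as the first? Since $d_0$ depends on $\beta$, which pair $(d,\beta)$ makes \eqref{eq:rate} smallest?

We answer these questions for densities on $[0,1]^k$ that are products of positive H\"older factors. Our key observation is that only a few factors can be rough at the same time. Simultaneous oscillations of several factors have a small product, because their H\"older exponents add. When the sum exceeds $\beta-1$, the product is small enough for a $C^\beta$ transport map to absorb it. Only smaller groups of factors need extra inputs, and all such groups can use the same ones. Theorem~\ref{thm:main} shows that, for $\beta-1$ above the least exponent and outside a finite set, generic factors have
\begin{equation}\label{eq:formula}
d_0=k+1+\lfloor(\beta-1)r\rfloor ,
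\end{equation}
and that no choice of factors needs more. Here $r$ is the largest number of coordinates covered by factors whose exponents sum to at most $\beta-1$.

For $\alpha$-H\"older factors of order at most $q$, this gives $d_0-k\le 1+q(\beta-1)^2/\alpha$, however large $k$ is. Thus the observation of \citet{tan} holds for these models at fixed $\beta$. The picture changes when $\beta$ is chosen as well. For generic product and Markov chain models with large $k$, the best value of $d/\beta$ is $2\sqrt{qk/\alpha}-O(1)$, and it requires about $2k$ inputs. Doubling the input dimension therefore improves the exponent in \eqref{eq:rate} from order $1/k$ to order $1/\sqrt k$, and no exact generator gives a better order.

The proofs build on several classical ideas. The lower bound rests on a Sard theorem for pairs consisting of a value and an annihilating covector (Theorem~\ref{thm:sard}). We use the polynomial approximation scheme of \citet{yomdin}, and at the endpoint a density argument in the spirit of \citet{bates} and \citet{moreira}. The scalar case of our volume estimate for polynomials is essentially the talweg argument of \citet{dacunto}. Its general case uses the symplectic identity that also underlies the microlocal Bertini--Sard theorem \citep{kashiwara}. The upper bound uses a measure-preserving variant of the constructions of \citet{whitney} and \citet{kaufman}, and a frequency decomposition familiar from hyperbolic cross approximation \citep{dung}.

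Section~\ref{sec:theory} states the main theorems. Section~\ref{sec:oid} derives the consequences for the choice of input dimension, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conc} concludes. All proofs are in the supplementary material that follows.

\section{Theoretical results}
\label{sec:theory}

For $\beta>0$, let $C^\beta$ consist of the functions with bounded derivatives up to order $s=\lceil\beta\rceil-1$ whose derivatives of order $s$ are H\"older continuous with exponent $\beta-s$. The symbol $\lfloor\cdot\rfloor$ is the usual integer part. We write $|E|$ for cardinality or outer Lebesgue measure, $x_A=(x_i)_{i\in A}$ for a subvector, and $\nabla u$ for the Jacobian matrix of $u$. A density is identified with its distribution.

\begin{definition}[Minimal input dimension]\label{def:mid}
For a distribution $\mu$ on $\R^D$, let
\[
d_0(\mu,\beta)=\min\{d:\ \mu=g_\#\nu^d\text{ for some }g\in C^\beta([0,1]^d;\R^D)\}.
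\]
A pair $(d,\beta)$ is \emph{admissible} for $\mu$ if $d\ge d_0(\mu,\beta)$.
\end{definition}

Definition 2.2 of \citet{tan} also restricts $g$ to the unit H\"older ball and requires $d\le D$. Our lower bounds remain valid under these restrictions. For a given $\beta$, our upper bounds meet them after the target is shrunk by a constant factor and, if necessary, padded with zero coordinates.

Fix a nonempty family $\mcA$ of nonempty subsets of $\{1,\dots,k\}$ and exponents $\alpha_A>0$ for $A\in\mcA$.

\begin{assumption}\label{ass}
The target is $\mu=h_\#p$, where $h:[0,1]^k\to[0,1]^D$ is a $C^\infty$ embedding and
\[
p(x)=\frac1Z\prod_{A\in\mcA}\psi_A(x_A),\qquad \psi_A\in C^{\alpha_A}([0,1]^A),\quad \psi_A>0,
\]
with $Z$ the normalizing constant.
\end{assumption}

The assumption covers independent coordinates, Markov chains and Markov random fields with positive H\"older factors, each observed through a smooth embedding. The admissible tuples $(\psi_A)$ form an open subset of the Banach space $\prod_AC^{\alpha_A}([0,1]^A)$. A property holds for \emph{generic factors} if it holds on a countable intersection of dense open subsets of this set.

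For a subfamily $\mcB\subset\mcA$, put $\alpha(\mcB)=\sum_{A\in\mcB}\alpha_A$ and $S(\mcB)=\bigcup_{A\in\mcB}A$. Define
\[
r_+(\beta)=\max\{|S(\mcB)|:\alpha(\mcB)\le\beta-1\},\qquad
r_-(\beta)=\max\{|S(\mcB)|:\alpha(\mcB)<\beta-1\}.
\]
These are values of the budgeted maximum coverage problem \citep{khuller}. The function $r_+$ is nondecreasing and $r_-$ is its left limit. Hence they agree for all but fewer than $k$ values of $\beta>1+\min_A\alpha_A$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $\beta>1+\min_A\alpha_A$.
\begin{enumerate}
\item[(i)] For every choice of factors,
\[
d_0(\mu,\beta)\le k+1+\lfloor(\beta-1)r_+(\beta)\rfloor .
\]
The $C^\beta$ norm of a generator with this many inputs can be bounded in terms of $k$, $\beta$, $h$, the exponents $\alpha_A$, an upper bound on the norms $\|\psi_A\|_{C^{\alpha_A}}$ and a positive lower bound on the factors.
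\item[(ii)] For generic factors, simultaneously for all such $\beta$ and all $h$,
\[
d_0(\mu,\beta)\ge k+1+\lfloor(\beta-1)r_-(\beta)\rfloor .
\]
\end{enumerate}
In particular, \eqref{eq:formula} holds for generic factors whenever $r_-(\beta)=r_+(\beta)=r$.
\end{theorem}

The proof of part (i) is in Supplement~\ref{app:upper} and has three steps. We first write $p-1$ as a sum of small terms, each of which is rough in only $r$ coordinates. We then construct a $C^\beta$ map from $k+\ell$ inputs, with $\ell>(\beta-1)r$, that generates a smooth density and contracts any chosen $r$ coordinates at every scale. Finally, each term is inserted at a place where the contraction makes it smooth as a function of the input.

Part (ii) depends on the following statement, which applies to arbitrary H\"older maps.

\begin{theorem}\label{thm:sard}
Let $\beta>1$ and $1\le r\le k$, and let $\Omega\subset\R^d$ be open. Suppose that $g=(u,v):\Omega\to\R^r\times\R^{k-r}$ is locally $C^\beta$. If $d\le k+(\beta-1)r$, then
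\[
\bigl\{(g(z),\xi):\ z\in\Omega,\ \xi\in[-1,1]^r,\ \nabla u(z)^\top\xi=0\bigr\}
\]
has Lebesgue measure zero in $\R^{k+r}$.
\end{theorem}

It is useful to compare this with the theorem of \citet{sard}, which makes the critical values null when $\beta$ is an integer and $d\le k+\beta-1$. Theorem~\ref{thm:sard} allows $r$ times as many extra variables. Every value may then be critical, but almost every value is regular for almost every covector in the first $r$ coordinates. Consequently, the localized Fourier transform of the generated distribution decays like $\lambda^{1-\beta}$ in an open cone of these covectors. A generic product of factors covering the $r$ coordinates decays more slowly if its exponents sum to less than $\beta-1$. The details are in Supplements~\ref{app:sard} and~\ref{app:lower}.

\section{Optimal input dimension}
\label{sec:oid}

Running $N$ copies of a generator produces $N$ independent samples from $Nd_0$ inputs. The first corollary shows that joint generation can be much cheaper.

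\begin{corollary}\label{cor:sum}
Let $q\ge1$ be an integer, $\alpha>0$ and $\beta>1+\alpha$.
\begin{enumerate}
\item[(i)] For every positive density $w\in C^\alpha([0,1]^q)$ and every $N\ge1$,
\[
d_0(w^{\otimes N},\beta)\le Nq+1+\Bigl\lfloor(\beta-1)\,q\,\min\Bigl\{N,\Bigl\lfloor\frac{\beta-1}{\alpha}\Bigr\rfloor\Bigr\}\Bigr\rfloor .
\]
Hence $d_0(w^{\otimes N},\beta)/N\to q$ as $N\to\infty$.
\item[(ii)] There is one such density for which equality holds for all $N$ and all $\beta>1+\alpha$ with $(\beta-1)/\alpha\notin\mathbb Z$.
\item[(iii)] There is a positive continuous density $w$ on $[0,1]^q$ with $d_0(w^{\otimes N},\beta)>\beta qN$ for all $N$ and all $\beta>1$.
\end{enumerate}
\end{corollary}

Thus any amount of H\"older regularity makes the limiting cost per sample equal to the intrinsic dimension, and continuity alone does not.

We next minimize \eqref{eq:rate} over admissible pairs, which amounts to minimizing $d/\beta$.

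\begin{corollary}[Square-root law]\label{cor:sqrt}
Suppose that Assumption~\ref{ass} holds with $\alpha_A=\alpha$ and $|A|\le q$ for all $A\in\mcA$. Put $\beta_k=\sqrt{\alpha k/q}$.
\begin{enumerate}
\item[(i)] If $\beta_k>1+\alpha$, the pair $(2k,\beta_k)$ is admissible. Its ratio is $d/\beta=2\sqrt{qk/\alpha}$.
\item[(ii)] Suppose that $\mcA$ contains $\lfloor k/q\rfloor$ disjoint sets of size $q$ and that the factors are generic. Then every admissible pair satisfies
\[
\frac d\beta\ \ge\ 2\sqrt{\frac{qk}{\alpha}}-\frac{2q}{\alpha}-q ,
\]
and every admissible pair with $d\le k$ satisfies $d/\beta\ge k/(1+\alpha)$.
\item[(iii)] In the setting of (ii), for fixed $\alpha,q$ and all large $k$, every admissible pair with $d/\beta\le2\sqrt{qk/\alpha}$ has $d=2k+O(k^{3/4})$ and $\beta=\beta_k+O(k^{1/4})$.
\end{enumerate}
\end{corollary}

The condition in (ii) holds for independent coordinates, with $q=1$, and for Markov chains of order $q-1$. For these models, the generator term in Theorem 2.1 of \citet{tan} can be brought down to
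\[
n^{-1/(2+2\sqrt{qk/\alpha})}
\]
up to logarithms by taking $d=2k$. With $d=k$ it is at least $n^{-1/(2+k/(1+\alpha))}$. Their bound also contains a discriminator term, which this choice does not affect. \citet[Theorem 3.2]{chae} constructs a GAN-type estimator whose whole $W_1$ risk is \eqref{eq:rate}, up to logarithms, when the target is the image of $\nu^d$ under a map of bounded $C^\beta$ norm. Part (i) gives that estimator the displayed rate.

Part (ii) limits the guarantees that follow from exact H\"older generation. It is not a minimax lower bound: density estimators that use the factorization directly can have exponents independent of $k$ \citep{vandermeulen}.

\section{Examples}
\label{sec:examples}

Table~\ref{tab} evaluates Theorem~\ref{thm:main} for five models. In the first setting the budget $\beta-1$ pays for one factor, and in the second it pays for three.

\begin{table}[ht]
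\centering
\caption{The minimal input dimension for generic factors with common exponent $\alpha$ and $k\ge6$.}
\label{tab}
\begin{tabular}{llcc}
\toprule
Model & Sets in $\mcA$ & $\beta=2,\ \alpha=2/3$ & $\beta=4,\ \alpha=9/10$\\
\midrule
Independent & $\{i\}$ & $k+2$ & $k+10$\\
Star & $\{1,i\}$, $i>1$ & $k+3$ & $k+13$\\
Markov chain & $\{i,i+1\}$ & $k+3$ & $k+19$\\
All pairs & $\{i,j\}$, $i<j$ & $k+3$ & $k+19$\\
No factorization & $\{1,\dots,k\}$ & $2k+1$ & $4k+1$\\
\bottomrule
\end{tabular}
\end{table}

The star and the chain are both trees, yet they need different numbers of inputs in the second setting. Adding all remaining pairs to the chain costs nothing. For $\beta=2$, $\alpha=2/3$ and $q=1$, the density in Corollary~\ref{cor:sum}(ii) needs three inputs for one sample, four for two samples, and $N+2$ for $N$ samples.

\section{Conclusion}
\label{sec:conc}

For graphical models with generic positive H\"older factors, and for $\beta>1+\min_A\alpha_A$ outside a finite set, we have computed the minimal input dimension exactly. When the factors have bounded order and a common exponent, it stays within a constant of the intrinsic dimension for fixed $\beta$. For large product and Markov chain models, optimizing the generator term of the GAN bound over $\beta$ instead leads to about twice the intrinsic dimension.

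Several questions remain. First, at the finitely many values of $\beta$ with $r_-<r_+$ we obtain only the two bounds of Theorem~\ref{thm:main}. Second, the H\"older norm of our generator depends on $k$, and we have not optimized this dependence. Third, our lower bounds concern exact generation from a uniform source. Approximate generators whose norms grow with the sample size may behave differently.

\appendix
\section*{Supplementary material}

The embedding $h$ has a smooth left inverse defined on $\R^D$, and composition with a smooth map preserves $C^\beta$. Hence $d_0(\mu,\beta)=d_0(p,\beta)$, and we work with $p$ throughout. Constants $C$ may change from line to line. We use the interpolation inequality
\begin{equation}\label{eq:interp}
\|\partial^\gamma F\|_\infty\le a\Lambda^{|\gamma|}\ \text{ for }|\gamma|\le\lceil\beta\rceil
\quad\Longrightarrow\quad \|F\|_{C^\beta}\le Ca\Lambda^\beta ,
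\end{equation}
valid on a cube for $\Lambda\ge1$.

\section{Proof of Theorem~\ref{thm:sard}}
\label{app:sard}

We need three standard facts about semialgebraic sets \citep[Chapters 3, 6 and 7]{dries}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a subset of a Euclidean space is $C^2$ on an open subset that omits only a null part of its domain. The number of connected components of the members of a semialgebraic family is bounded.

\begin{lemma}\label{lem:poly}
For every polynomial map $P:\R^N\to\R^r$ of degree at most $m$, the set
\[
E_P=\{(P(z),\xi):\ z\in[-1,1]^N,\ \xi\in\R^r,\ \nabla P(z)^\top\xi\in[-1,1]^N\}
\]
has measure at most a constant $C(N,r,m)$.
\end{lemma}

\begin{proof}
For $(x,\xi)\in E_P$, select a point $z$ as in the definition, semialgebraically in $(x,\xi)$ and the coefficients of $P$. Put $\zeta=\nabla P(z)^\top\xi$. For fixed $P$, both $z$ and $\zeta$ are $C^2$ on an open set $E'\subset E_P$ of full measure.

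Since $x=P(z)$, we have $\xi\cdot dx=\zeta\cdot dz$ on $E'$. Exterior differentiation gives
\[
\sum_{i=1}^rd\xi_i\wedge dx_i=\sum_{j=1}^Nd\zeta_j\wedge dz_j .
\]
Taking the $r$-th exterior power, we obtain
\[
1\le\sum_{I\subset\{1,\dots,N\},\,|I|=r}|\det\nabla\pi_I|\quad\text{on }E',\qquad \pi_I=(z_I,\zeta_I):E_P\to[-1,1]^{2r}.
\]
A point of $E'$ with $\det\nabla\pi_I\ne0$ is isolated in its fiber of $\pi_I$. These fibers form one semialgebraic family as $P$ varies, so each contains at most $C(N,r,m)$ such points. The area formula now gives $\int_{E'}|\det\nabla\pi_I|\le4^rC(N,r,m)$. Summing over $I$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sard}]
For $E\subset\Omega$, let $\Sigma(E)$ be the set in the theorem with $z$ restricted to $E$. Let $Q=Q(z_0,\rho)$ denote the closed cube with center $z_0$ and half-side $\rho\le1$. The hypothesis says that $\rho^{\beta r+k-r}\le\rho^d$.

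\emph{Step 1: a uniform bound.} We claim that $|\Sigma(Q)|\le C\rho^d$ for cubes in a fixed compact subset of $\Omega$. Let $P_0$ be the Taylor polynomial of $u$ at $z_0$ of degree $\lceil\beta\rceil-1$. With $\delta=C\rho^\beta$, we have on $Q$
\[
|u-P_0|_\infty\le\delta,\qquad |(\nabla u-\nabla P_0)^\top\xi|_\infty\le\delta/\rho\quad(\xi\in[-1,1]^r).
\]
Define $P(z,y)=\delta^{-1}P_0(z_0+\rho z)+y$ for $(z,y)\in\R^{d+r}$. If $z'\in Q$, $\xi\in[-1,1]^r$ and $\nabla u(z')^\top\xi=0$, these inequalities show that $(u(z')/\delta,\xi)\in E_P$. By Lemma~\ref{lem:poly}, the pairs $(u(z'),\xi)$ fill a set of measure at most $C\delta^r$. Moreover, $v(Q)$ lies in a cube of side $C\rho$. Hence $|\Sigma(Q)|\le C\rho^{\beta r+k-r}\le C\rho^d$. In particular, $\Sigma(E)$ is null whenever $E$ is null.

\emph{Step 2: an improvement almost everywhere.} We claim that $|\Sigma(Q(z_0,\rho))|=o(\rho^d)$ for almost every $z_0$. Near a point where $\nabla u$ has rank $r$, only $\xi=0$ occurs and the claim is immediate.

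Consider the set $Z$ where the rank equals $j<r$. After permuting coordinates, countably many $C^\beta$ charts cover $Z$ in which
\[
u(s,t)=(s,\phi(s,t)),\qquad s\in\R^j,\ t\in\R^{d-j}.
\]
The claim is invariant under such changes of chart. In a chart, $Z=\{\nabla_t\phi=0\}$. The derivative of a $C^1$ function vanishes almost everywhere on its zero set. Hence almost every point of $Z$ belongs to the set $Z'$ where $\nabla_t\phi$ vanishes together with all its derivatives of order less than $\beta-1$.

Let $z_0=(s_0,t_0)$ be a density point of $Z'$. Every point of $Q(z_0,\rho)$ is within $o(\rho)$ of $Z'$, so Taylor's formula gives $\sup_Q|\nabla_t\phi|=o(\rho^{\beta-1})$. The function $\phi(s,t)-\phi(s,t_0)$ is therefore $o(\rho^\beta)$ on $Q$. It belongs to $C^\beta$, so its Taylor polynomial at $z_0$ of degree $\lceil\beta\rceil-1$ is zero. Thus, uniformly on $Q$,
\[
\phi(s,t)=\phi(s,t_0)+o(\rho^\beta),\qquad \nabla_s\phi(s,t)=\nabla_s\phi(s,t_0)+O(\rho^{\beta-1}).
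\]
Write $\xi=(\xi',\xi'')\in\R^j\times\R^{r-j}$. The equation $\nabla u^\top\xi=0$ implies $\xi'=-\nabla_s\phi^\top\xi''$. Given $s$ and $\xi''$, the vector $\phi$ is confined to a ball of radius $o(\rho^\beta)$ and $\xi'$ to a ball of radius $O(\rho^{\beta-1})$. Since $r-j\ge1$, Fubini's theorem gives
\[
|\Sigma(Q)|\le C\rho^j\cdot o(\rho^{\beta(r-j)})\cdot\rho^{(\beta-1)j}\cdot\rho^{k-r}=o(\rho^{\beta r+k-r})=o(\rho^d).
\]

\emph{Step 3: covering.} Let $\Omega'$ be open and relatively compact in $\Omega$, and let $\eta>0$. By Step 2 and the Vitali covering theorem, disjoint cubes $Q\subset\Omega'$ with $|\Sigma(Q)|\le\eta|Q|$ cover almost all of $\Omega'$. The remainder contributes a null set by Step 1. Hence $|\Sigma(\Omega')|\le\eta|\Omega'|$. Let $\eta\to0$ and exhaust $\Omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(ii)}
\label{app:lower}

For each rational ball with closure in $(0,1)^k$, fix a smooth, nonnegative and nonzero function $\chi$ supported in it. Let $S\subset\{1,\dots,k\}$ be nonempty. A \emph{test pair} $(\chi,O)$ consists of one of these functions and a rational open ball $O\subset(0,1)^S$. For $s>0$ and $F\in C([0,1]^k)$, define the seminorm
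\[
\mathcal N_{\chi,O,s}(F)=\sup_{\lambda\ge1,\ \omega\in O}\lambda^s\Bigl|\int\chi(x)F(x)e^{-2\pi\ii\lambda\omega\cdot x_S}\,dx\Bigr|\in[0,\infty].
\]
We call $F$ \emph{$(S,s)$-rough} if this is infinite for every test pair.

\begin{lemma}\label{lem:decay}
If a density $p$ is $(S,s)$-rough and $s\le\beta-1$, then $d_0(p,\beta)>k+(\beta-1)|S|$.
\end{lemma}

\begin{proof}
Suppose that $g\in C^\beta([0,1]^d;\R^k)$ generates $p$ and $d\le k+(\beta-1)|S|$. Apply Theorem~\ref{thm:sard} with $u=g_S$ to the restriction of $g$ to each open face of $[0,1]^d$ of positive dimension, including the interior. Discard also the images of the vertices. We obtain $(x_0,\omega_0)\in(0,1)^k\times(0,1)^S$ such that each $z\in g^{-1}(x_0)$ has a coordinate $i$ with
\[
0<z_i<1,\qquad \partial_i(\omega_0\cdot g_S)(z)\ne0 .
\]
Cover the compact fiber by finitely many relatively open boxes. We choose them so that each has a coordinate $i$ whose side is compactly contained in $(0,1)$, and so that $|\partial_i(\omega\cdot g_S)|\ge c>0$ on the box for all $\omega$ near $\omega_0$. Take a test pair with $O$ in this neighborhood of $\omega_0$ and with $g^{-1}(\supp\chi)$ covered by the boxes. Then
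\[
\int\chi(x)p(x)e^{-2\pi\ii\lambda\omega\cdot x_S}\,dx=\int_{[0,1]^d}\chi(g(z))e^{-2\pi\ii\lambda\omega\cdot g_S(z)}\,dz .
\]
Split the right side by a smooth partition of unity subordinate to the boxes. In each piece, fix the other coordinates and replace $z_i$ by $t=\omega\cdot g_S(z)$. The inner integral becomes $\int a(t)e^{-2\pi\ii\lambda t}dt$, where $a\in C^{\beta-1}(\R)$ has uniformly bounded norm and support. It is therefore $O(\lambda^{1-\beta})$. Hence $\mathcal N_{\chi,O,s}(p)<\infty$, a contradiction.
\end{proof}

We now construct rough products. Put $\lambda_j=2^{j!}$. For $\alpha\ge0$ and an integer $q\ge1$, define on $[0,1]^q$
\begin{equation}\label{eq:W}
W_{\alpha,q}(x)=1+\sum_{j\ge1}c_j\sum_{m\in\{1,\dots,j\}^q}\cos(2\pi\lambda_jm\cdot x),\qquad
c_j=\frac{\lambda_j^{-1/\sqrt j}}{2^{j+1}j^q(j\lambda_j)^\alpha}.
\end{equation}
This is a continuous density with values in $[1/2,3/2]$. For $\alpha>0$ the series converges absolutely in $C^\alpha$. Note that $c_j=\lambda_j^{-\alpha-o(1)}$, and that the terms with index above $j$ sum to at most $\lambda_j^{-\sqrt{j+1}}$ in absolute value.

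\begin{lemma}\label{lem:rough}
Let $B_1,\dots,B_N$ be disjoint nonempty subsets of $\{1,\dots,k\}$, let $\alpha_1,\dots,\alpha_N\ge0$, and put $F=\prod_{a=1}^NW_{\alpha_a,|B_a|}(x_{B_a})$. If $1\le b\le N$, $S=B_1\cup\dots\cup B_b$ and $s>\alpha_1+\dots+\alpha_b$, then $F$ is $(S,s)$-rough.
\end{lemma}

\begin{proof}
Fix a test pair and $\omega\in O$. For large $j$, let $m^0\in\mathbb Z^k$ have coordinates $\lceil j\omega_i\rceil$ on $S$ and zero elsewhere. Then $m^0_S\in\{1,\dots,j\}^S$ and $m^0_S/j\in O$.

Truncate each factor after index $j$. This changes $F$ by $O(\lambda_j^{-M})$ for every $M$. The truncated product equals $\sum_{m\in\mathbb Z^k}F_m(x)e^{2\pi\ii\lambda_jm\cdot x}$, where the $F_m$ are trigonometric polynomials formed from the terms of index below $j$. Their frequencies have sup norm at most $j\lambda_{j-1}\le\lambda_j/2$, and all their coefficients together have absolute sum at most $(3/2)^N$. Since $\chi$ is smooth with compact support,
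\[
\int\chi Fe^{-2\pi\ii\lambda_jm^0\cdot x}\,dx=\int\chi F_{m^0}\,dx+O(\lambda_j^{-M})\qquad\text{for every }M .
\]
The blocks are disjoint, so $F_{m^0}$ is the product of the coefficients $c_j/2$ of the first $b$ factors and the partial sums, below index $j$, of the others. Each partial sum is at least $1/2$. The integral is thus at least $\lambda_j^{-(\alpha_1+\dots+\alpha_b)-o(1)}$. Taking $\lambda=j\lambda_j$ and the direction $m^0_S/j$ gives $\mathcal N_{\chi,O,s}(F)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix a nonempty $\mcB=\{A_1,\dots,A_b\}\subset\mcA$, a rational $s>\alpha(\mcB)$, and a test pair for $S=S(\mcB)$. Let $B_a=A_a\setminus(A_1\cup\dots\cup A_{a-1})$. Take $\psi_{A_a}=W_{\alpha_{A_a},|B_a|}(x_{B_a})$ when $B_a\ne\emptyset$, and let all other factors equal one. By Lemma~\ref{lem:rough}, this tuple has $\mathcal N_{\chi,O,s}(\prod_A\psi_A)=\infty$.

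For each integer $M$, the set of tuples with $\mathcal N_{\chi,O,s}(\prod_A\psi_A)\le M$ is closed in $\prod_AC^{\alpha_A}$. Suppose that it contains a product of open balls. Each function in $C^{\alpha_A}$ is a linear combination of two elements of the corresponding ball. By multilinearity, every product $\prod_A\psi_A$ would then have finite seminorm, contrary to the example. The set is therefore nowhere dense.

There are countably many choices of $\mcB,s,\chi,O,M$. Hence, for generic factors, $p$ is $(S(\mcB),s)$-rough for all nonempty $\mcB$ and all rational $s>\alpha(\mcB)$. Given $\beta$, choose $\mcB$ attaining $r_-(\beta)$ and a rational $s\in(\alpha(\mcB),\beta-1)$. Lemma~\ref{lem:decay} gives $d_0>k+(\beta-1)r_-(\beta)$, which is the assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(i)}
\label{app:upper}

Put $r=r_+(\beta)\ge1$ and $\ell=\lfloor(\beta-1)r\rfloor+1$. Choose $0<\epsilon\le\min_A\alpha_A$ so that $\alpha(\mcB)>\beta-1$ implies $\alpha(\mcB)\ge\beta-1+\epsilon$, and put $\theta=\epsilon/2$. All constants depend only on the quantities listed in the theorem.

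\subsection{Decomposing the density}

An \emph{atom} with parameters $(i,S,\lambda,\kappa,\eta)$, where $|S|=r$ and $1\le\kappa\le\lambda$, is a smooth function $U$ on $[0,1]^k$ that vanishes for $x_i\in\{0,1\}$ and satisfies
\begin{equation}\label{eq:atom}
|\partial^\gamma U|\le\frac{\eta}{\lambda\kappa^{\beta-1}}\,\lambda^{|\gamma_S|}\kappa^{|\gamma_{S^c}|},\qquad|\gamma|\le\lceil\beta\rceil+1 .
\end{equation}
In particular, $|\partial_iU|\le\eta$ and $\int\partial_iU=0$.

\begin{lemma}\label{lem:atoms}
There are atoms $U_\iota$, $\iota\ge1$, with parameters $(i_\iota,S_\iota,\lambda_\iota,\kappa_\iota,\eta_\iota)$ such that
\begin{equation}\label{eq:decomp}
p=1+\sum_{\iota\ge1}\partial_{i_\iota}U_\iota,\qquad
\sum_{\iota\ge1}\iota^{2\ell+2\beta}\lambda_\iota^\theta\eta_\iota<\infty .
\end{equation}
The parameters can be chosen to depend only on the quantities listed in the theorem.
\end{lemma}

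\begin{proof}
Absorb $Z$ into one factor, and extend each $\psi_A$ to a compactly supported $C^{\alpha_A}$ function on $\R^A$ with comparable norm. Let $\Delta_j$, $j\ge0$, be the usual Littlewood--Paley operators. They satisfy $\|\Delta_j\psi_A\|_\infty\le C2^{-j\alpha_A}$, and $\Delta_j$ restricts the spectrum to a ball of radius $2^{j+1}$. Thus
\[
p=\sum_{\bj}p_\bj,\qquad p_\bj=\prod_A\Delta_{j_A}\psi_A,\qquad \bj=(j_A)_{A\in\mcA},
\]
with absolute and uniform convergence on the cube.

Fix $\bj$ and order the sets so that $j_*:=j_{A_1}\ge j_{A_2}\ge\cdots$. Let $b\ge0$ be maximal with $\alpha_{A_1}+\dots+\alpha_{A_b}\le\beta-1$. Choose an $r$-element set $S\supset A_1\cup\dots\cup A_b$. Put $\kappa_0=2^{j_{A_{b+1}}}$ if $b<|\mcA|$, and $\kappa_0=1$ otherwise. In the first case,
\[
\sum_Aj_A\alpha_A\ge\epsilon j_*+(\alpha_{A_1}+\dots+\alpha_{A_{b+1}}-\epsilon)j_{A_{b+1}}\ge\epsilon j_*+(\beta-1)j_{A_{b+1}} .
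\]
In both cases, therefore,
\[
\|p_\bj\|_\infty\le C2^{-\epsilon j_*}\kappa_0^{1-\beta}.
\]
The frequencies of $p_\bj$ are at most $C2^{j_*}$ in all coordinates and at most $C\kappa_0$ in the coordinates outside $S$.

Now write $p_\bj=\sum_{j\le j_*+C}\Delta_jp_\bj$, using the operators on $\R^k$. For $j\ge1$ we have $\Delta_j=\sum_i\partial_i\Gamma_{ij}$, where $\Gamma_{ij}$ is convolution with a kernel of $L^1$ norm at most $C2^{-j}$ and spectrum in the ball of radius $2^{j+1}$. By Bernstein's inequality in each coordinate, $\Gamma_{ij}p_\bj$ satisfies \eqref{eq:atom} with
\[
\lambda=2^j,\qquad\kappa=\min(\kappa_0,\lambda),\qquad\eta=C2^{-\epsilon j_*}.
\]
The same holds for $\Delta_0p_\bj$ with $\lambda=\kappa=1$.

It remains to arrange the boundary conditions. If $U$ satisfies \eqref{eq:atom}, then
\[
\partial_iU=\partial_i\bigl\{U-(1-x_i)U|_{x_i=0}-x_iU|_{x_i=1}\bigr\}+\bigl(U|_{x_i=1}-U|_{x_i=0}\bigr).
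\]
The function in braces is an atom, and the last term satisfies \eqref{eq:atom}, with $\eta$ enlarged by a constant factor. Next let $R$ be any function satisfying \eqref{eq:atom}. Let $M_iR$ be its average over $x_1,\dots,x_i$, with $M_0R=R$. Then
\[
R=\int R+\sum_{i=1}^k\partial_iR_i,\qquad R_i=\int_0^{x_i}(M_{i-1}R-M_iR)\,dx_i ,
\]
and each $R_i$ is an atom in direction $i$, again with a constant loss in $\eta$.

Hence $p_\bj$ is a constant plus $O(1+j_*)$ derivatives of atoms, each with $\lambda\le C2^{j_*}$ and $\eta=C2^{-\epsilon j_*}$. The constants sum to one because $\int p=1$. Enumerate the atoms by increasing $j_*$. Then $\iota\le C(1+j_*)^{|\mcA|+1}$ and $\lambda_\iota^\theta\eta_\iota\le C2^{-\epsilon j_*/2}$, which proves \eqref{eq:decomp}.
\end{proof}

\subsection{A contracting generator of the uniform law}

\begin{lemma}\label{lem:base}
There are integers $K,B\ge2$ and a number $\sigma>1$ such that, with $L=K/\sigma$,
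\begin{equation}\label{eq:par}
B\le L<K^{1/\beta},\qquad B^\ell\le\sigma^rK^\theta ,
\end{equation}
and there is a $C^\beta$ map $G:[0,1]^r\times[0,1]^\ell\to[0,1]^r$ with the following properties.
\begin{enumerate}
\item[(a)] $G_\#\nu^{r+\ell}=\nu^r$, and $G(x,y)=x$ for $y$ near the boundary of $[0,1]^\ell$.
\item[(b)] For each $J\ge0$ there is a finite smooth partition of unity $(\zeta_\bw)_{\bw\in\mathcal W_J}$ on $[0,1]^r$ with $|\partial^\gamma\zeta_\bw|\le C_\gamma K^{J|\gamma|}$. There are also cubes $Y^\circ_\bw\subset[0,1]^\ell$ of side at least $B^{-J-1}$, whose interiors are disjoint as $J$ and $\bw$ vary.
\item[(c)] For $y\in Y^\circ_\bw$ with $\bw\in\mathcal W_J$, the map $G(\cdot,y)$ is a smooth diffeomorphism $H_\bw$ of $[0,1]^r$ that does not depend on $y$. It satisfies $\nabla H_\bw=\sigma^{-J}\mathbf I$ on a neighborhood of $H_\bw^{-1}(\supp\zeta_\bw)$.
\end{enumerate}
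\end{lemma}

\begin{proof}
\emph{Parameters.} Choose $\beta'>\beta$ with $(\beta'-1)r<\ell$. For a large integer $K$, put
\[
L=K^{1/\beta'},\quad\sigma=L^{\beta'-1},\quad M=\lceil24\sigma\rceil,\quad B=2\bigl\lceil((2M)^r+1)^{1/\ell}\bigr\rceil .
\]
Then $B\le C_0\sigma^{r/\ell}$, where $C_0$ depends only on $r$ and $\ell$. Fix $K$ so large that \eqref{eq:par} holds and $M\le K$.

\emph{One interval.} A cell of level $J$ is an interval $I=[i,i+1]K^{-J}\subset[0,1]$ with integer $i$. Let $\hat I$ be the set of points of $[0,1]$ within $|I|/2$ of $I$. The $K$ cells of level $J+1$ in $I$ are its children. Color them cyclically by $1,\dots,M$. We construct positive smooth functions $\phi_{I,1},\dots,\phi_{I,2M}$ on $\hat I$ such that
\begin{itemize}
\item their average is identically one, and each $\phi_{I,l}-1$ has integral zero;
\item each equals one near any endpoint of $\hat I$ other than $0$ or $1$;
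\item for $l\le M$, $\phi_{I,l}=\sigma$ on $\hat I'$ for every child $I'$ of color $l$.
\end{itemize}
Rescale so that $|I|=1$. For each child $I'$, take a smooth cutoff $0\le\chi_{I'}\le1$ that equals one on $\hat I'$ and is supported in the open interval concentric with $I'$ of length $3/K$. Cutoffs of the same color have disjoint supports, of total length at most $6/M\le1/4$. The function $(\sigma-1)\sum_{I'\text{ of color }l}\chi_{I'}$ has integral at most $6\sigma/M\le1/4$ over $\hat I$. We can therefore choose a smooth $0\le\rho_l\le1/2$ with the same integral, supported in the interior of $I$ away from these cutoffs. Define
\[
\phi_{I,l}=1+(\sigma-1)\sum_{I'\text{ of color }l}\chi_{I'}-\rho_l\quad(l\le M),\qquad
\phi_{I,l}=2-\frac1M\sum_{l'\le M}\phi_{I,l'}\quad(l>M).
\]
At most three cutoffs are nonzero at any point, so $M^{-1}\sum_{l\le M}\phi_{I,l}\le1+3\sigma/M<2$. All the required properties follow. The pair $(I,\hat I)$ has one of four shapes, according to whether $I$ contains $0$ and $1$. We use rescaled copies of one construction for each shape.

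\emph{Words.} The word of a cell of level $J$ lists the colors of the cells containing it at levels $1,\dots,J$. Distinct cells with the same word have disjoint sets $\hat I$. This follows by induction, since $\hat I'\subset\hat I$ for a child $I'$ and $M\ge3$.

For a word $w$ of length $J$, let $\phi_{w,l}$ equal $\phi_{I,l}$ on $\hat I$ for each cell $I$ with word $w$, and one elsewhere. For $t\in[0,1]$, let $T_{w,l,t}$ be the increasing diffeomorphism of $[0,1]$ that sends $\nu^1$ to the density $1-t+t\phi_{w,l}$. It preserves each of these sets $\hat I$ and is the identity outside them. By scaling,
\begin{equation}\label{eq:T}
|\partial_u^a\partial_t^b(T_{w,l,t}(u)-u)|\le C_{a,b}K^{J(a-1)}.
\end{equation}
Define $H_\emptyset=\mathrm{id}$ and $H_{wl}=T_{w,l,1}\circ H_w$ for $l\le M$. Let $p_w$ be the density of $H_{w\#}\nu^1$. By induction, $p_w=\sigma^J$ on $\hat I$ whenever $I$ has word $w$, and
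\begin{equation}\label{eq:mart}
(T_{w,l,t}\circ H_w)_\#\nu^1\ \text{ has density }\ p_w\,(1-t+t\phi_{w,l}).
\end{equation}

\emph{The map.} Let $\mathcal W_J$ be the set of $r$-tuples $\bw=(w_1,\dots,w_r)$ of words of length $J$, and put $H_\bw(x)=(H_{w_i}(x_i))_{i\le r}$. We construct smooth maps $G_J$ and cubes $Y_\bw$ of side $B^{-J}$, $\bw\in\mathcal W_J$, with disjoint interiors, such that $G_J(x,y)=H_\bw(x)$ for $y\in Y_\bw$. Start with $G_0(x,y)=x$ and the whole cube $[0,1]^\ell$.

Divide each $Y_\bw$ into $(B/2)^\ell$ congruent cubes. Label $(2M)^r$ of them by $\mathbf l\in\{1,\dots,2M\}^r$, and call one unlabeled cube $Y^\circ_\bw$. Fix a smooth bump with values in $[0,1]$, supported in the interior of the unit cube and equal to one on the concentric cube of half the side. On the cube labeled $\mathbf l$, let $\tau$ be its rescaled copy and set
\[
G_{J+1}(x,y)=\bigl(T_{w_i,l_i,\tau(y)}(H_{w_i}(x_i))\bigr)_{i\le r}.
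\]
Elsewhere put $G_{J+1}=G_J$. When all $l_i\le M$, the concentric cube on which $\tau=1$ is the cube assigned to $(w_1l_1,\dots,w_rl_r)$.

For each $t$,
\[
\sum_{\mathbf l}\prod_{i=1}^r(1-t+t\phi_{w_i,l_i}(x_i))=(2M)^r .
\]
The bumps on the labeled cubes are translates of each other. Hence \eqref{eq:mart} shows that $G_{J+1}$ and $G_J$ generate the same law, which is $\nu^r$.

Where the $i$-th coordinate of $G_{J+1}-G_J$ is nonzero, $H_{w_i}$ is locally affine with slope $\sigma^{-J}$. By \eqref{eq:T} and $B\le L$, the derivatives of order $m$ of $G_{J+1}-G_J$ are at most $C_mK^{-J}L^{Jm}$. Thus \eqref{eq:interp} gives $\|G_{J+1}-G_J\|_{C^\beta}\le C(L^\beta/K)^J$. The maps converge in $C^\beta$, and the limit $G$ satisfies (a).

Finally, take a smooth partition of unity on $[0,1]$ indexed by the cells $I$ of level $J$, with supports within $|I|/4$ of $I$ and derivatives of order $m$ bounded by $C_mK^{Jm}$. Let $\zeta_w$ be the sum over the cells with word $w$, and put $\zeta_\bw(x)=\prod_i\zeta_{w_i}(x_i)$. The cube $Y^\circ_\bw$ is never modified after step $J$, so (b) and (c) hold.
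\end{proof}

\subsection{Assembling the generator}

Write the input as $(x,y)\in[0,1]^k\times[0,1]^\ell$.

\emph{Step 1: the smooth part.} Let $p_*\in(0,1]$ be a lower bound for $p$. Choose a smooth $\tau_0:[0,1]^\ell\to[0,1]$ with $m_0=\int\tau_0>1-p_*/4$ that vanishes near some cube. Inside that cube, choose disjoint cubes $Y^S$, one for each $r$-element set $S$.

Fix a large $\iota_0$, subject to one further condition in Step 2, so that
\[
p_0=1+\sum_{\iota\le\iota_0}\partial_{i_\iota}U_\iota\ge p_*/2 .
\]
Then $p_y=1+\tau_0(y)(p_0-1)/m_0$ is a smooth family of densities with a uniform positive lower bound. The map $R_y$ formed from the successive conditional quantile functions of $p_y$ sends $\nu^k$ to $p_y$ \citep{rosenblatt}. It is smooth in $(x,y)$, and it is the identity when $\tau_0(y)=0$.

Put $g_0(x,y)=R_y(x)$ for $y$ outside the cubes $Y^S$. For $y\in Y^S$, let $g_0$ fix the coordinates outside $S$ and act on $x_S$ by the map $G$ of Lemma~\ref{lem:base}, with $y$ rescaled. By property (a), $g_0$ belongs to $C^\beta$ and generates $p_0$. From now on, $Y^\circ_\bw$ denotes the rescaled cube in $Y^S$, and $H_\bw$ is extended by the identity in the other coordinates.

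\emph{Step 2: inserting one atom.} Fix $\iota>\iota_0$ and omit the subscript $\iota$ from the atom and its parameters. Choose $J\ge0$ with $K^J\le\lambda<K^{J+1}$. For each $\bw\in\mathcal W_J$, reserve a subcube of $Y^\circ_\bw\subset Y^S$ whose side is $1/(2\iota^2)$ times that of $Y^\circ_\bw$. The subcubes reserved for different atoms can be taken disjoint, since $\sum_\iota1/(2\iota^2)<1$.

Let $t\ge\iota^{-2}B^{-J}/C$ be the side of the reserved cube, let $\tau$ be the rescaled bump on it, and put $m=\int\tau\ge(t/2)^\ell$. Define
\[
V(u,y)=\frac{\tau(y)\,\zeta_\bw(u_S)\,U(u)}{m\,\sigma^{rJ}},\qquad\Phi_y(u)=u+V(u,y)e_i ,
\]
where $e_i$ is the $i$-th coordinate vector. By \eqref{eq:par}, $(m\sigma^{rJ})^{-1}\le C\iota^{2\ell}\lambda^\theta$. With $\eta'=\iota^{2\ell}\lambda^\theta\eta$, we obtain
\begin{equation}\label{eq:V}
|\partial_u^\gamma\partial_y^{\gamma'}V|\le\frac{C\eta'}{\lambda\kappa^{\beta-1}}\,\lambda^{|\gamma_S|}\kappa^{|\gamma_{S^c}|}t^{-|\gamma'|},\qquad|\gamma|+|\gamma'|\le\lceil\beta\rceil .
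\end{equation}
The constant does not depend on $\iota$ or $\iota_0$. By \eqref{eq:decomp}, we may choose $\iota_0$ so large that $C\eta'\le1/2$ for all $\iota>\iota_0$. Then $|\partial_iV|\le1/2$. Since $V$ vanishes for $u_i\in\{0,1\}$, the map $\Phi_y$ is a diffeomorphism of $[0,1]^k$. It is the identity outside $\mathcal Z=\{u:u_S\in\supp\zeta_\bw\}$, so it preserves $\mathcal Z$.

For $y$ in the reserved cube, replace $g_0(x,y)=H_\bw(x)$ by $\Phi_y^{-1}(H_\bw(x))$. The density of $H_{\bw\#}\nu^k$ equals $\sigma^{rJ}$ on $\mathcal Z$ by property (c), and $\det\nabla\Phi_y=1+\partial_iV$. For fixed $y$, the replacement therefore changes the generated density by exactly $\sigma^{rJ}\partial_iV$. Integrating in $y$ gives $\partial_i(\zeta_\bw U)$. Summing over $\bw$ gives $\partial_iU$.

\emph{Step 3: the H\"older norm of an insertion.} Write $\Phi_y^{-1}(u)=u+v(u,y)e_i$, so that
\[
v(u,y)=-V(u+v(u,y)e_i,y).
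\]
We claim that $v$ also satisfies \eqref{eq:V}, with a larger constant. Multiply the coordinates of $u$ in $S$ by $\lambda$, the other coordinates by $\kappa$, and $y$ by $t^{-1}$. Multiply $v$ and $V$ by the factor applied to $u_i$. The equation keeps its form. The derivatives of the rescaled $V$ up to order $\lceil\beta\rceil$ now have a common bound $\delta\le1/2$. On differentiating the equation, the highest derivative of $v$ is multiplied by $1+\partial_iV\ge1/2$. Every other term is a derivative of $V$ times a product of lower derivatives of $v$. By induction, the derivatives of the rescaled $v$ are at most $C\delta$. Undoing the rescaling proves the claim.

The change made to the generator on the reserved cube is $v(H_\bw(x),y)e_i$. It vanishes near the boundary of that cube, and $H_\bw$ has slope $\sigma^{-J}$ in the coordinates of $S$ wherever it is nonzero. Each differentiation thus costs a factor of at most $\max\{\lambda\sigma^{-J},\kappa,t^{-1}\}$. By \eqref{eq:par},
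\[
\lambda\sigma^{-J}\le KL^J,\qquad t^{-1}\le C\iota^2L^J,\qquad L^J\le\lambda^{1/\beta}.
\]
The cost is therefore at most $\Lambda=C\iota^2\max\{\lambda^{1/\beta},\kappa\}$. Let $E_\iota$ be the sum over $\bw$ of these changes, which have disjoint supports. Since $1\le\kappa\le\lambda$, we have $\max\{\lambda,\kappa^\beta\}\le\lambda\kappa^{\beta-1}$. Hence \eqref{eq:interp} gives
\[
\|E_\iota\|_{C^\beta}\le\frac{C\eta'}{\lambda\kappa^{\beta-1}}\Lambda^\beta\le C\iota^{2\ell+2\beta}\lambda_\iota^\theta\eta_\iota .
\]

\emph{Step 4: summation.} By \eqref{eq:decomp}, the series $g=g_0+\sum_{\iota>\iota_0}E_\iota$ converges in $C^\beta$, with norm bounded as stated in the theorem. The reserved cubes are disjoint, so the partial sum up to $\iota_1$ generates $1+\sum_{\iota\le\iota_1}\partial_{i_\iota}U_\iota$. Both the generators and these densities converge uniformly. Therefore $g_\#\nu^{k+\ell}=p$. \qed

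\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Take $k=Nq$ and let $\mcA$ consist of $N$ disjoint blocks of size $q$. Then $r_+(\beta)=qb$, where $b=\min\{N,\lfloor(\beta-1)/\alpha\rfloor\}$. Theorem~\ref{thm:main}(i) gives the bound in (i). The limit follows because a Lipschitz generator needs at least $Nq$ inputs.

For (ii), take $w=W_{\alpha,q}$ from \eqref{eq:W}. If $(\beta-1)/\alpha$ is not an integer, then $b\alpha<\beta-1$. Lemmas~\ref{lem:rough} and~\ref{lem:decay}, with $S$ the union of $b$ blocks, give $d_0>Nq+(\beta-1)qb$. For (iii), apply the same lemmas to $w=W_{0,q}$ with $S$ the union of all the blocks.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Put $c=q/\alpha$, so that $k=c\beta_k^2$. Since $r_+(\beta)\le c(\beta-1)$, we have $(\beta_k-1)r_+(\beta_k)<k$. Theorem~\ref{thm:main}(i) gives $d_0(\mu,\beta_k)\le2k$, which proves (i).

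Let $(d,\beta)$ be admissible in the setting of (ii). If $\beta\le1$, the image of a generator has Hausdorff dimension at most $d/\beta$, so $d/\beta\ge k$. If $1<\beta\le1+\alpha$, then $d\ge k$. Thus $d/\beta\ge k/(1+\alpha)$ whenever $\beta\le1+\alpha$.

If $\beta>1+\alpha$, Theorem~\ref{thm:main}(ii) gives $d>k+(\beta-1)r_-(\beta)$. In particular $d>k$, which proves the second assertion of (ii). The disjoint sets in $\mcA$ give
\[
r_-(\beta)\ge q\min\Bigl\{\Bigl\lfloor\frac kq\Bigr\rfloor,\Bigl\lceil\frac{\beta-1}\alpha\Bigr\rceil-1\Bigr\}\ge\min\{k-q,\ c(\beta-1)-q\}.
\]
Combining the cases, every admissible pair satisfies
\begin{equation}\label{eq:three}
\frac d\beta\ge\min\Bigl\{\frac k{1+\alpha},\ \ k-q,\ \ \frac k\beta+c\beta-2c-q\Bigr\}.
\end{equation}
Apply the inequality $k/t+ct\ge2\sqrt{ck}$ with $t=1+\alpha$, $t=1$ and $t=\beta$, and note that $c\alpha=q$. Each entry of the minimum is then at least $2\sqrt{ck}-2c-q$. This proves (ii).

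For large $k$, the first two entries in \eqref{eq:three} exceed $2\sqrt{ck}$. If $d/\beta\le2\sqrt{ck}$, it follows that
\[
\frac{c(\beta-\beta_k)^2}{\beta}=\frac k\beta+c\beta-2\sqrt{ck}\le2c+q .
\]
Hence $\beta=\beta_k+O(k^{1/4})$. By (ii), $d=\beta\,(2\sqrt{ck}+O(1))=2k+O(k^{3/4})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bailey and Telgarsky(2018)]{bailey} Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem[Bates(1993)]{bates} Bates, S. M. (1993). Toward a precise smoothness hypothesis in Sard's theorem. \emph{Proceedings of the American Mathematical Society}, 117:279--283.

\bibitem[Chae(2022)]{chae} Chae, M. (2022). Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890. Later version with J. Lee and H. K. Kwon.

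\bibitem[Chen et~al.(2020)]{chen} Chen, M., Liao, W., Zha, H., and Zhao, T. (2020). Distribution approximation and statistical estimation guarantees of generative adversarial networks. arXiv:2002.03938.

\bibitem[Dacorogna and Moser(1990)]{dacorogna} Dacorogna, B. and Moser, J. (1990). On a partial differential equation involving the Jacobian determinant. \emph{Annales de l'Institut Henri Poincar\'e C}, 7:1--26.

\bibitem[D'Acunto and Kurdyka(2006)]{dacunto} D'Acunto, D. and Kurdyka, K. (2006). Bounds for gradient trajectories and geodesic diameter of real algebraic sets. \emph{Bulletin of the London Mathematical Society}, 38:951--965.

\bibitem[Dahal et~al.(2022)]{dahal} Dahal, B., Havrilla, A., Chen, M., Zhao, T., and Liao, W. (2022). On deep generative models for approximation and estimation of distributions on manifolds. \emph{Advances in Neural Information Processing Systems}, 35.

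\bibitem[D\~ung et~al.(2018)]{dung} D\~ung, D., Temlyakov, V., and Ullrich, T. (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.

\bibitem[Goodfellow et~al.(2014)]{goodfellow} Goodfellow, I., Pouget-Abadie, J., Mirza, M., Xu, B., Warde-Farley, D., Ozair, S., Courville, A., and Bengio, Y. (2014). Generative adversarial nets. \emph{Advances in Neural Information Processing Systems}, 27.

\bibitem[Huang et~al.(2022)]{huang} Huang, J., Jiao, Y., Li, Z., Liu, S., Wang, Y., and Yang, Y. (2022). An error analysis of generative adversarial networks for learning distributions. \emph{Journal of Machine Learning Research}, 23.

\bibitem[Kashiwara and Schapira(1990)]{kashiwara} Kashiwara, M. and Schapira, P. (1990). \emph{Sheaves on Manifolds}. Springer.

\bibitem[Kaufman(1979)]{kaufman} Kaufman, R. (1979). A singular map of a cube onto a square. \emph{Journal of Differential Geometry}, 14:593--594.

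\bibitem[Khuller et~al.(1999)]{khuller} Khuller, S., Moss, A., and Naor, J. (1999). The budgeted maximum coverage problem. \emph{Information Processing Letters}, 70:39--45.

\bibitem[Moreira(2001)]{moreira} Moreira, C. G. (2001). Hausdorff measures and the Morse--Sard theorem. \emph{Publicacions Matem\`atiques}, 45:149--162.

\bibitem[Rosenblatt(1952)]{rosenblatt} Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Annals of Mathematical Statistics}, 23:470--472.

\bibitem[Sard(1942)]{sard} Sard, A. (1942). The measure of the critical values of differentiable maps. \emph{Bulletin of the American Mathematical Society}, 48:883--890.

\bibitem[Schreuder et~al.(2021)]{schreuder} Schreuder, N., Brunel, V.-E., and Dalalyan, A. S. (2021). Statistical guarantees for generative models without domination. \emph{Algorithmic Learning Theory}. arXiv:2010.09237.

\bibitem[Spantini et~al.(2018)]{spantini} Spantini, A., Bigoni, D., and Marzouk, Y. (2018). Inference via low-dimensional couplings. \emph{Journal of Machine Learning Research}, 19.

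\bibitem[St\'ephanovitch et~al.(2024)]{stephanovitch} St\'ephanovitch, A., Aamari, E., and Levrard, C. (2024). Wasserstein generative adversarial networks are minimax optimal distribution estimators. \emph{Annals of Statistics}, 52. arXiv:2311.18613.

\bibitem[Tan et~al.(2024)]{tan} Tan, Z., Zhou, L., and Lin, H. (2024). Generative adversarial learning with optimal input dimension and its adaptive generator architecture. arXiv:2405.03723.

\bibitem[van den Dries(1998)]{dries} van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[Vandermeulen et~al.(2024)]{vandermeulen} Vandermeulen, R. A., Tai, W. M., and Aragam, B. (2024). Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.

\bibitem[Wang et~al.(2025)]{wang} Wang, K., Niu, H., Wang, Y., and Li, D. (2025). Deep generative models: complexity, dimensionality, and approximation. arXiv:2504.00820.

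\bibitem[Whitney(1935)]{whitney} Whitney, H. (1935). A function not constant on a connected set of critical points. \emph{Duke Mathematical Journal}, 1:514--517.

\bibitem[Yomdin(1983)]{yomdin} Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. \emph{Mathematische Annalen}, 264:495--515.
\end{thebibliography}

\end{document}
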